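\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\noindent\textbf{UDC} 519.85

\begin{center}
{\large\bfseries Saddle-point problems whose convexity comes from the coupling:\\
optimal complexity and a limit to acceleration}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a bilinear saddle-point problem, the curvature created by maximizing over the dual variable can stand in for strong convexity of the primal composite. We ask whether such curvature can also stand in for convexity itself, with no loss of speed. Let $L$ be the smoothness constant, $\mu$ the strong convexity and concavity constant after the inner variables are eliminated, $\rho\in[\mu,L]$ the amount of nonconvexity to be offset, and $\kappa=L/\mu$. If only one player relies on a coupling, $\tilde O(\kappa)$ gradients still suffice. If both do, the complexity is $\kappa\sqrt{\rho/\mu}\,\ln(1/\varepsilon)$ up to a power of $\ln\kappa$. The lower bound holds for randomized methods that see derivatives of all orders. At every point, the Hessian of the hard function has its spectrum in $[-L,-\mu]\cup[\mu,L]$. Hence finding the stationary point of a function with a uniformly invertible Hessian takes $\Omega(\kappa^{3/2}\ln(1/\varepsilon))$ oracle calls. The accelerated rate of quadratic and of convex--concave problems is therefore unattainable in that class.
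\end{abstract}

\noindent\textbf{Keywords:} saddle-point problem, accelerated method, nonconvex--nonconcave problem, uniform nondegeneracy, lower complexity bound.

\section{Introduction}

Nesterov's fast gradient method \cite{Nesterov} replaces the condition number of a strongly convex minimization problem by its square root. Alkousa, Dvinskikh, Stonyakin, Gasnikov and Kovalev \cite{Alkousa} used it to accelerate the solution of saddle-point problems
\begin{equation}\label{eq:problem}
f(x):=\max_{y}\{F(x,y)-h(y)\}\to\min_x .
\end{equation}
(We include their primal composite $r(x)$ in $F$.) Statement ii) of that paper concerns a bilinear coupling $\ip{Ax}{y}$ and a function $h$ with $L_y$-Lipschitz gradient. Maximization over $y$ then makes $f$ strongly convex with constant $\lambda_{\min}(A^TA)/L_y$. This constant may be substituted for the strong convexity constant of $r$ in all their estimates. The paper also notes the mirror statement for the other player.

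The effect is not confined to bilinear couplings. For smooth data,
\begin{equation}\label{eq:schur}
\nabla^2f=\nabla^2_{xx}F+\nabla^2_{xy}F\,\bigl(\nabla^2h-\nabla^2_{yy}F\bigr)^{-1}\nabla^2_{yx}F ,
\end{equation}
where the right-hand side is evaluated at the maximizer in $y$. The second term is positive semidefinite. It can be as large as $L^2/\mu$, whereas the first is bounded by $L$. So $f$ may be strongly convex even when $F$ is far from convex in $x$. Likewise, if $h$ is itself a max-function, its curvature can make $F-h$ strongly concave in $y$ when $F$ is far from concave. This leads to a question that appears not to have been considered.

\begin{quote}
\emph{When the curvature created by couplings is used to offset nonconvexity, is the problem still as easy as a convex--concave one?}
\end{quote}

We show that the answer is yes if one player uses this curvature, and no if both do. In the second case we find the complexity up to logarithmic factors. The hard problems have uniformly invertible Hessians. They therefore also bear on a question of Su, Zhang and Zhao \cite{Su2}, who asked whether uniform invertibility of the Hessian alone permits acceleration.

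Section~\ref{sec:problem} defines the problem class. Section~\ref{sec:results} reviews the known bounds and states our results i)--iii). Section~\ref{sec:proofs} states four lemmas and derives the results from them. The lemmas are proved in the appendix.

\section{Problem statement}\label{sec:problem}

All variables range over whole finite-dimensional Euclidean spaces, and $\norm{\cdot}$ is the Euclidean or the operator norm. We study problem \eqref{eq:problem} with
\begin{equation}\label{eq:h}
h(y)=\max_w G(y,w).
\end{equation}
Let $0<\mu\le\rho\le L$ and $\kappa=L/\mu\ge2$. The class $\mathcal P(L,\mu,\rho)$ consists of the pairs of $C^2$ functions $(F,G)$ such that
\begin{enumerate}
\item[(A1)] $\norm{\nabla^2F}\le L$, $\norm{\nabla^2G}\le L$ and $\nabla^2_{xx}F\succeq-\rho I$ everywhere;
\item[(A2)] $G(y,\cdot)$ is $\mu$-strongly concave for every $y$;
\item[(A3)] $F(x,\cdot)-h$ is $\mu$-strongly concave for every $x$;
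\item[(A4)] $f$ is $\mu$-strongly convex.
\end{enumerate}
The function $F$ need not be convex in $x$ or concave in $y$. We call the problem \emph{one-sided} if $G$ does not depend on $y$. In that case $F$ itself is strongly concave in $y$, and only the minimizing player relies on \eqref{eq:schur}.

Put $z=(x,y,w)$ and
\[
S(z)=F(x,y)-G(y,w),
\]
so that the problem reads $\min_x\max_y\min_wS$. By (A2)--(A4), $S$ has exactly one stationary point $z_*$. Given a starting point $z^0$ and $\varepsilon\in(0,1/2]$, an \emph{$\varepsilon$-solution} is a point $\hat z$ with
\[
\norm{\hat z-z_*}\le\varepsilon\norm{z^0-z_*}.
\]

A $C^2$ function $S$, with or without the structure above, is \emph{uniformly nondegenerate} if
\begin{equation}\label{eq:nondeg}
\operatorname{spec}\nabla^2S(z)\subset[-L,-\mu]\cup[\mu,L]\qquad\text{for all }z .
\end{equation}
By Hadamard's global inverse function theorem, $\nabla S$ is then a diffeomorphism of the whole space. Consequently
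\begin{equation}\label{eq:inverse}
\norm{\nabla S(z)-\nabla S(z')}\ge\mu\norm{z-z'} .
\end{equation}
So the stationary point again exists and is unique, and $\varepsilon$-solutions are defined in the same way.

Our upper bounds count evaluations of $\nabla F$ and $\nabla G$. In our lower bounds one oracle call returns the values and all derivatives of $F$ and $G$ at an arbitrary point. As usual, complexity is measured in the worst case over all dimensions, and $\tilde O$ hides logarithmic factors.

\section{Main results}\label{sec:results}

The closest known results are the following.

\begin{enumerate}
\item[1)] For $L$-smooth, $\mu$-strongly convex--strongly concave problems the complexity is $\Theta(\kappa\ln(1/\varepsilon))$ \cite{Zhang,LJJ,KG}. For a bilinear coupling and convex composites, Kovalev and Borodich \cite{KB} found the optimal bounds when the strong convexity is created by the coupling.

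\item[2)] Podlipnova et al.\ \cite{Podlipnova} found the optimal dependence on the separate block constants for nonlinear convex--concave couplings. For $\mu=1$, diagonal constants $D$ and mixed constant $\sqrt D$, the complexity has order $D^{3/4}$, against $D^{1/2}$ in the bilinear case. This is still below the condition number $D$.

\item[3)] If $S$ is quadratic and satisfies \eqref{eq:nondeg}, conjugate gradients for the normal equations need $O(\kappa\ln(1/\varepsilon))$ gradients. No convexity is required. An example is the matrix game discussed in \cite{Alkousa}, for which $\kappa^2=\lambda_{\max}(A^TA)/\lambda_{\min}(A^TA)$.

\item[4)] A sufficiently strong coupling gives linear convergence on nonconvex--nonconcave problems \cite{AL,Grimmer}. Su, Zhang and Zhao \cite{Su1,Su2} showed that uniform nondegeneracy alone admits a globally convergent first-order method. Under \eqref{eq:nondeg}, $\tilde O(\kappa^2)$ gradients suffice (see Remark~\ref{rem:square}). Whether acceleration is possible is left open in \cite{Su2}. We know of no earlier lower bound for this class beyond the one for quadratics.
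\end{enumerate}

We prove three statements. In them $C_0$, $C_1$ and the implied constants are absolute.

\begin{itemize}
\item[i)] \textbf{Upper bound.} There is a deterministic method that finds an $\varepsilon$-solution of every problem in $\mathcal P(L,\mu,\rho)$ with
\[
O\Bigl(\kappa\sqrt{\frac\rho\mu}\,\ln^4\!\kappa\,\ln\frac1\varepsilon\Bigr)
\]
evaluations of $\nabla F$ and $\nabla G$. For one-sided problems $O(\kappa\ln^3\!\kappa\,\ln(1/\varepsilon))$ evaluations suffice, whatever the value of $\rho$.

\item[ii)] \textbf{Lower bound.} Let $C_0\mu\le\rho\le L$. Take any randomized method that starts at $z^0=0$ and makes at most $N$ oracle calls. There is a $C^\infty$ problem in $\mathcal P(L,\mu,\rho)$, with $S$ satisfying \eqref{eq:nondeg}, on which the output $\hat z$ satisfies
\begin{equation}\label{eq:lower}
\norm{\hat z-z_*}\ge\frac34\exp\Bigl(-\frac{C_1N}{\kappa\sqrt{\rho/\mu}}\Bigr)\norm{z_*}>0
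\end{equation}
with probability at least $9/10$. Thus an $\varepsilon$-solution requires $\Omega(\kappa\sqrt{\rho/\mu}\,\ln(1/\varepsilon))$ calls.

\item[iii)] \textbf{Uniformly nondegenerate functions.} Let $\kappa\ge C_0$. On the class of $C^\infty$ functions satisfying \eqref{eq:nondeg}, finding an $\varepsilon$-solution with probability at least $1/2$ requires
\[
\Omega\bigl(\kappa^{3/2}\ln(1/\varepsilon)\bigr)
\]
oracle calls, even if every call returns all derivatives.
\end{itemize}

Statement iii) is ii) with $\rho=L$. It shows that the rate in 1) and 3) does not follow from uniform nondegeneracy. For $\rho<C_0\mu$, the bound in i) is matched up to logarithms by the first-order lower bound in 1). So i) is optimal up to the factor $\ln^4\kappa$ over the whole range of $\rho$.

\section{Auxiliary statements and derivation of the main results}\label{sec:proofs}

\subsection{The upper bound}

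We need the following standard form of stability of the fast gradient method.

\begin{lemma}\label{lem:fgm}
Let $\varphi$ be $\mu_0$-strongly convex with $L_0$-Lipschitz gradient and minimizer $\hat t$. Let $\kappa_0=L_0/\mu_0$, $\eta\in(0,1/6]$ and $R\ge0$. Suppose that at every point $t$ the gradient is available with error at most $\eta\mu_0(\norm{t-\hat t}+R)$. Then $O(\sqrt{\kappa_0}\ln(\kappa_0/\eta))$ steps of the fast gradient method from $t^0$ give a point within $6\eta(\norm{t^0-\hat t}+R)$ of $\hat t$. The method does not use $R$.
\end{lemma}

To prove i), we nest fast gradient methods as in \cite{Alkousa} and insert two proximal levels as in \cite{Catalyst,LJJ}. Write $t_3=(x,w)$ and $t_4=y$, and define
\[
\Phi_4(t_1,t_2,t_3,t_4)=S(x,y,w)+\rho\norm{x-t_1}^2-2L\norm{y-t_2}^2,
\]
\[
\Phi_3=\max_{t_4}\Phi_4,\qquad \Phi_2=\min_{t_3}\Phi_3,\qquad \Phi_1=\max_{t_2}\Phi_2 .
\]
Each $\Phi_i$ is strongly convex or strongly concave in its last variable $t_i$. We first bound the corresponding condition numbers $\kappa_i$.

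The Hessian of $\Phi_4$ in $y$ has spectrum in $[-6L,-2L]$, so $\kappa_4\le3$.

The variables $x$ and $w$ do not interact in $\Phi_4$. By (A1) and (A2), the Hessian of $\Phi_4$ in $t_3$ has spectrum in $[\mu,3L]$. As in \eqref{eq:schur}, maximization over $y$ adds a positive semidefinite matrix of norm at most $2L^2/(2L)=L$. Hence $\kappa_3\le4\kappa$.

By the minimax theorem,
\[
\Phi_2=-\min_y\{\phi_{t_1}(y)+2L\norm{y-t_2}^2\},\qquad
\phi_{t_1}(y)=\max_x\{h(y)-F(x,y)-\rho\norm{x-t_1}^2\}.
\]
By (A3), $\phi_{t_1}$ is a maximum of $\mu$-strongly convex functions. Its Moreau envelope $-\Phi_2$ is therefore $\mu/2$-strongly convex and $4L$-smooth in $t_2$. Hence $\kappa_2\le8\kappa$.

A second application of the minimax theorem gives
\[
\Phi_1=-\min_y\phi_{t_1}(y)=\min_x\{f(x)+\rho\norm{x-t_1}^2\}.
\]
By (A4) this function is $\mu/2$-strongly convex and $2\rho$-smooth. Hence $\kappa_1\le4\rho/\mu$.

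The solution of the nested problem is $t^*=(x_*,y_*,(x_*,w_*),y_*)$. Form $t^0$ from $z^0$ in the same way. By the implicit function theorem, applied level by level, the optimal values of $(t_i,\dots,t_4)$ are $\kappa^{O(1)}$-Lipschitz functions of $t_{<i}=(t_1,\dots,t_{i-1})$. Also, $\nabla_{t_i}\Phi_i$ equals $\nabla_{t_i}\Phi_4$ evaluated at the optimal values of the inner variables.

Put $R_i=\norm{t_{<i}-t^*_{<i}}+\norm{t^0-t^*}$. We claim that for any $t_{<i}$ and any $\xi\in(0,1/2]$, the optimal $(t_i,\dots,t_4)$ can be found to within $\xi R_i$ using
\[
\prod_{j=i}^4O\bigl(\sqrt{\kappa_j}\,\ln(\kappa/\xi)\bigr)
\]
gradients.

We argue by downward induction on $i$. Let $\hat t_i$ be the optimal value of $t_i$; then $\norm{\hat t_i-t_i^*}\le\kappa^{O(1)}R_i$. The routine of level $i+1$, run with parameter $\xi'$, yields $\nabla_{t_i}\Phi_i$ with error at most
\[
O(L)\,\xi'\bigl(\norm{t_i-\hat t_i}+\kappa^{O(1)}R_i\bigr).
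\]
For $i=4$ the gradient is exact. Apply Lemma~\ref{lem:fgm}, starting from $t_i^0$, and for $i<4$ call level $i+1$ once more at the output. The total error is $\kappa^{O(1)}\xi'R_i$. Choosing $\xi'=\xi\kappa^{-O(1)}$ proves the claim.

For $i=1$ and $\xi=1/4$, the claim halves the distance to $z_*$ at cost $O(\kappa\sqrt{\rho/\mu}\,\ln^4\kappa)$. Restarts give the first part of i).

In a one-sided problem $w$ is found separately, and $h$ is constant. Apply the same induction to
\[
\min_{t_1}\max_y\min_x\{F(x,y)+L\norm{x-t_1}^2\}.
\]
From the inside out, the absolute curvatures lie in $[L,3L]$, $[\mu,2L]$ and $[\mu/2,2L]$. This gives the second part of i).

\subsection{Three lemmas for the lower bound}

The hard function is a chain of sites, of which each oracle call uncovers one. Sites $m$ positions apart are joined by a \emph{link} of strength $c$. The links make the solution decay over a length $cm$, but they reveal nothing about a site that has not been reached.

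The idea of such a link, whose derivatives in the distant variables vanish when those variables are zero, is due to Podlipnova et al.\ \cite{Podlipnova}. We construct the version we need in the appendix.

\begin{lemma}\label{lem:link}
There are a function $\psi\in C^\infty(\R^4)$ and constants $K\ge1$, $\beta>0$, $\gamma\in\R$ with the following properties.
\begin{enumerate}
\item[(a)] $\norm{\nabla^2\psi}\le K$ and $\psi(v,t,u,s)=-\psi(u,s,v,t)$.
\item[(b)] $\partial_s\psi=\partial_t\psi=0$ at every point $(u,0,v,0)$. Also $\psi(u,0,v,0)=0$ if $\norm{(u,v)}\le1/2$.
\item[(c)] For fixed $(v,t)$, the function $\psi(u,s,v,t)+\frac K2(u-s)^2$ is convex in $(u,s)$.
\item[(d)] At the points $(u,s,u,s)$ with $2\le u-s\le\beta s$,
\[
\partial_u\psi=s+4+\gamma(u-s),\qquad \partial_s\psi=-u-\gamma(u-s).
\]
\end{enumerate}
\end{lemma}

By (c), the links have curvature of the wrong sign only along differences of coordinates. It is offset by $cm^2$ times a discrete Laplacian. If that Laplacian is put into the function directly, the smoothness constant becomes $cm^2$, which exceeds the decay length $cm$. We create it instead through \eqref{eq:schur}, with a coupling of norm about $m\sqrt c$. The smoothness constant is then of order $c+m\sqrt c$, and for $c\asymp\kappa$, $m\asymp\sqrt\kappa$ the decay length is of order $\kappa^{3/2}$. The next lemma shows that the inverse Hessian stays bounded.

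\begin{lemma}\label{lem:matrix}
Let $A$, $\tilde A$, $B$ be arbitrary matrices, and let $P\succeq-\frac12A^TA$ and $Q\succeq-\frac12\tilde A^T\tilde A$. In the variables $(x,y,p,w)$ consider
\begin{equation}\label{eq:H}
H=\begin{pmatrix}
I+P&B^T&A^T&0\\ B&-I-Q&0&-\tilde A^T\\ A&0&-I&0\\ 0&-\tilde A&0&I
\end{pmatrix}.
\end{equation}
Then $\norm{H^{-1}}\le3$. After $w$ is eliminated, the $(y,p)$ block of the Schur complement is $\preceq-I$. After $(y,p)$ is eliminated as well, the remaining block is $\succeq I$.
\end{lemma}

To handle randomization and higher derivatives, we switch off all interactions with a site while its coordinates are tiny. We use a logarithmic cutoff. For every $\nu>0$ there are $\delta\in(0,1)$ and a smooth function $\omega:[0,\infty)\to[0,1]$ with
\begin{equation}\label{eq:omega}
\omega=0\text{ on }[0,\delta],\qquad \omega=1\text{ on }[1,\infty),\qquad
|\tau\omega'(\tau)|+|\tau^2\omega''(\tau)|\le\nu .
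\end{equation}
A sufficiently slow smooth step in the variable $\ln\tau$ has these properties.

\begin{lemma}\label{lem:switch}
Let $\xi$ be a group of coordinates. Let $\varphi_0,\varphi_1$ be smooth functions whose values and gradients agree on $\{\xi=0\}$, and let $\norm{\nabla^2(\varphi_1-\varphi_0)}\le M$. For any $R>0$ put $\lambda=\omega(\norm\xi/R)$ and $\varphi=\varphi_0+\lambda(\varphi_1-\varphi_0)$. Then
\[
\norm{\nabla^2\varphi-(1-\lambda)\nabla^2\varphi_0-\lambda\nabla^2\varphi_1}\le3M\nu .
\]
\end{lemma}

\subsection{Proof of the lower bound}

\paragraph{Step 1: the function.}
Set
\[
c=\frac{\rho}{200K\mu},\qquad
m=\Bigl\lfloor\frac{\kappa}{4\sqrt{\rho/\mu}}\Bigr\rfloor,\qquad
\ell=m\sqrt{8Kc}.
\]
Choose $C_0$ so that $\rho\ge C_0\mu$ implies $c\ge\max\{32K,\,3|\gamma|,\,2/\beta\}$. Then $\kappa\ge6400$, $m\ge1$, and
\begin{equation}\label{eq:params}
\ell\le\frac{\kappa}{20},\qquad
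10Kc=\frac{\rho}{20\mu}\le\frac\kappa{20},\qquad
cm\ge\frac{\kappa\sqrt{\rho/\mu}}{1600K}.
\end{equation}
Five more parameters will be fixed, in this order: the constant $\nu$ in \eqref{eq:omega}, the number of sites $n$, an amplitude $\Lambda$, a radius $R$, and a dimension $D$.

A point $z$ consists of six vectors $x,y,p^+,p^-,w^+,w^-\in\R^D$. Write $p=(p^+,p^-)$ and $w=(w^+,w^-)$. The maximization variable of \eqref{eq:problem} is now the pair $(y,p)$. Let $U_1,\dots,U_n\in\R^D$ be orthonormal, and write $x_j=\ip{U_j}{x}$, and likewise for the other five vectors. These six numbers form \emph{site} $j$.

Define two quadratic forms that do not depend on $U$:
\begin{align*}
F^0&=\tfrac12\bigl(\norm x^2-\norm y^2-\norm p^2\bigr)+\ell\ip{p^+-p^-}{x}+cK\bigl(\norm x^2-\norm y^2\bigr),\\
G^0&=-\tfrac12\norm w^2+\ell\ip{w^+-w^-}{y}.
\end{align*}
Define the bond between sites $j$ and $j+1$, and the switched link, by
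\begin{align*}
\chi_j(x,p)&=\omega\bigl(\norm{(x_j,p_j^+,x_{j+1},p_{j+1}^-)}\bigr)\,\bigl(p^-_{j+1}x_j-p^+_jx_{j+1}\bigr),\\
\hat\psi(u,s,v,t)&=\psi(u,0,v,0)+\omega\bigl(\norm{(s,t)}\bigr)\bigl[\psi(u,s,v,t)-K(s^2-t^2)-\psi(u,0,v,0)\bigr].
\end{align*}
Put
\[
F^1=F^0+\ell\sum_{j=1}^{n-1}\chi_j(x,p)+c\sum_{j=1}^{n-m}\hat\psi(x_j,x_{j+m},y_j,y_{j+m}),
\qquad
G^1=G^0+\ell\sum_{j=1}^{n-1}\chi_j(y,w),
\]
and finally
\begin{align*}
F&=F^1+\omega\bigl(\norm{(x,y,p)}/R\bigr)(F^0-F^1)-\ip{b_F}{(x,y,p)},\\
G&=G^1+\omega\bigl(\norm{(y,w)}/R\bigr)(G^0-G^1)+\ip{b_G}{w}.
\end{align*}
The vector $b=(b_F,b_G)$ will be chosen in Step 3 and is supported on the first $m$ sites. The hard problem is $(4\mu F,4\mu G)$. In the rest of the proof $S=F-G$ is the unscaled function.

\paragraph{Step 2: the Hessian.}
For $\lambda\in[0,1]^{n-1}$ define
\[
A_\lambda x=\ell\Bigl(x-\sum_{j<n}\lambda_jx_{j+1}U_j,\ \ -x+\sum_{j<n}\lambda_jx_jU_{j+1}\Bigr),
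\qquad \mathcal D(x)=\sum_{j<n}(x_j-x_{j+1})^2 .
\]
Then $\norm{A_\lambda}\le3\ell$. The numbers $x_j-\lambda_jx_{j+1}$ and $\lambda_jx_j-x_{j+1}$ add up to $(1+\lambda_j)(x_j-x_{j+1})$. Therefore
\begin{equation}\label{eq:stiff}
\norm{A_\lambda x}^2\ge\tfrac12\ell^2\mathcal D(x)\qquad\text{for every }\lambda .
\end{equation}
This is why each bond uses both $p^+$ and $p^-$: the curvature survives when a bond is switched off.

Let $\mathcal H$ be the set of matrices \eqref{eq:H} with $A=A_\lambda$ and $\tilde A=A_{\lambda'}$ for some $\lambda,\lambda'$, and with
\begin{equation}\label{eq:PQ}
\ip{Px}{x}\ge-\tfrac14\ell^2\mathcal D(x),\qquad
\ip{Qy}{y}\ge-\tfrac14\ell^2\mathcal D(y),\qquad
\Bigl\lVert\begin{pmatrix}P&B^T\\B&-Q\end{pmatrix}\Bigr\rVert\le10Kc .
\end{equation}
The set $\mathcal H$ is convex. By \eqref{eq:stiff}, Lemma~\ref{lem:matrix} applies to all its elements. By \eqref{eq:params}, their norms are at most $1+\kappa/5$.

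We claim that $\nabla^2S(z)$ is within $O(\kappa\nu)$ of $\mathcal H$, uniformly in $z,n,R,D,U$ and $b$.

By Lemma~\ref{lem:switch}, up to an error $O(\nu)$, the Hessian of a bond is that of its bilinear factor times some $\lambda_j\in[0,1]$. Together with $F^0$ and $G^0$, the bonds give the blocks $A_\lambda$ and $A_{\lambda'}$.

By Lemma~\ref{lem:link}(b) and Lemma~\ref{lem:switch}, up to an error $O(\nu)$, the Hessian of $\hat\psi$ is a convex combination of the Hessians of $\psi(u,0,v,0)$ and $\psi-K(s^2-t^2)$. Both have norm at most $3K$. In a direction $(\dot u,\dot s,0,0)$, both have second derivative at least
\[
-2K(\dot u-\dot s)^2-2K\dot s^2 .
\]
For the first function this follows from $\dot u^2\le2(\dot u-\dot s)^2+2\dot s^2$, and for the second from Lemma~\ref{lem:link}(c).

Each site is the far end of at most one link, so the terms $-2K\dot s^2$ are absorbed by the term $cK\norm x^2$ of $F^0$. For the other terms, the Cauchy--Schwarz inequality gives
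\[
2Kc\sum_{j\le n-m}(x_j-x_{j+m})^2\le2Kcm^2\,\mathcal D(x)=\tfrac14\ell^2\mathcal D(x).
\]
This is the condition on $P$ in \eqref{eq:PQ}. The condition on $Q$ follows by antisymmetry. Each site belongs to at most two links, so the norm in \eqref{eq:PQ} is at most $2Kc+6Kc$.

Each site belongs to a bounded number of terms, so the errors add up to a matrix of norm $O(\kappa\nu)$. This proves the claim for $F^1-G^1$. By Lemma~\ref{lem:switch}, up to another error $O(\kappa\nu)$, each outer cutoff only multiplies the bond and link contributions to its function by a number in $[0,1]$. This preserves all the conditions above, and the claim follows.

The matrices in $\mathcal H$ have norm at most $\kappa$, and the blocks eliminated in Lemma~\ref{lem:matrix} have inverses of norm at most one. For small $\nu$, a perturbation of size $O(\kappa\nu)$ therefore changes the Schur complements by at most $\kappa^{O(1)}\nu$. Fix $\nu$, depending only on $\kappa$, so small that at every point:
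\begin{itemize}
\item the Hessians of $F$, $G$ and $S$ have norm at most $\kappa/4$, and $\nabla^2_{xx}F\succeq-10Kc\,I$;
\item $\nabla^2_{ww}S\succeq\frac12I$, and the two successive Schur complement blocks are $\preceq-\frac12I$ and $\succeq\frac12I$;
\item $\norm{(\nabla^2S)^{-1}}\le4$.
\end{itemize}
Evaluated at the inner optimizers, these Schur complement blocks are the Hessians of the functions in (A3) and (A4). Hence $(4\mu F,4\mu G)\in\mathcal P(L,\mu,\rho)$, and $4\mu S$ satisfies \eqref{eq:nondeg}. By \eqref{eq:inverse},
\begin{equation}\label{eq:residual}
\norm{z-z_*}\le4\norm{\nabla S(z)}\qquad\text{for all }z .
\end{equation}

\paragraph{Step 3: the solution decays slowly.}
Consider
\[
\Theta(\theta)=1-4\ell^2(\cosh\theta-1)-2c\sinh(m\theta)-2c\gamma\bigl(\cosh(m\theta)-1\bigr).
\]
We have $\Theta(0)=1$ and $\Theta(1/(cm))\le1-2+2|\gamma|/c<0$. Fix a root $\theta\in(0,1/(cm))$.

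Define a point $\bar z$ whose six vectors lie in the span of the $U_j$. Its coordinates are
\[
\bar x_j=\Lambda e^{-\theta j}\quad(j\le n),\qquad
\bar p^+_j=\bar p^-_{j+1}=\ell(\bar x_j-\bar x_{j+1})\quad(j<n),\qquad
\bar p_n^+=\bar p_1^-=0,
\]
together with $\bar y=\bar x$ and $\bar w=\bar p$. Since $\ell\theta\le\sqrt{8K/c}\le1/2$, we have $\norm{\bar z}^2\le3\norm{\bar x}^2$.

Put $R=3\norm{\bar z}/\delta$, so that the outer cutoffs vanish near $\bar z$. For fixed $n$ and large $\Lambda$, all cutoffs in the bonds and links equal one near $\bar z$. Lemma~\ref{lem:link}(d) then applies to every link, because $e^{m\theta}-1\le2/c\le\beta$.

Let $b$ be the projection of $\nabla(F^1-G^1)(\bar z)$ onto the first $m$ sites. Then $\nabla S(\bar z)$ vanishes on those sites. It also has no component orthogonal to the span of the $U_j$.

Consider a site with $m<j\le n-m$. The derivatives of $S$ in $p_j^\pm$ and $w_j^\pm$ vanish at $\bar z$ by construction. The term $cK(x_j^2-y_j^2)$ of $F^0$ is cancelled by the link ending at $j$. By Lemma~\ref{lem:link}(d),
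\begin{align*}
\partial_{x_j}S(\bar z)
&=\bar x_j+2\ell^2(2\bar x_j-\bar x_{j-1}-\bar x_{j+1})\\
&\quad+c\bigl[\bar x_{j+m}-\bar x_{j-m}+4+\gamma(2\bar x_j-\bar x_{j-m}-\bar x_{j+m})\bigr]
=\Theta(\theta)\bar x_j+4c=4c .
\end{align*}
By antisymmetry, $\partial_{y_j}S(\bar z)=-4c$.

On the last $m$ sites, the derivatives of $F^1-G^1$ are Lipschitz functions of the last $2m$ sites and vanish when these sites are zero. Combining the three ranges of sites with \eqref{eq:residual}, we get
\[
\norm{\bar z-z_*}\le C'\bigl(\Lambda e^{-\theta n}+\sqrt n\bigr),
\]
where $C'$ does not depend on $n,\Lambda,D,U$. Since $\norm{\bar z}\ge\Lambda$, the ratio $(\norm{\bar z-z_*}+\delta\sqrt n)/\norm{\bar z}$ can be made arbitrarily small by taking first $n$ and then $\Lambda$ large.

As $n\to\infty$, the coordinates $\bar x_j,\bar y_j$ with $j>m+N$ have joint norm
\[
(\sqrt2-o(1))\,e^{-\theta(m+N)}\norm{\bar x}\ge\bigl(\sqrt{2/3}\,e^{-1/32}-o(1)\bigr)e^{-N/(cm)}\norm{\bar z}.
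\]
Here $\sqrt{2/3}\,e^{-1/32}>0.79$. So we can fix $n$ and $\Lambda$, independently of $D$ and $U$, such that $\norm{\bar z-z_*}\le\norm{\bar z}/2$ and
\begin{equation}\label{eq:tail}
\norm{z-z_*}\ge\tfrac34e^{-N/(cm)}\norm{z_*}
\quad\text{whenever }|x_j|,|y_j|\le\delta/4\text{ for all }j>m+N .
\end{equation}
The inequality in \eqref{eq:tail} also holds whenever $\norm z>R$, because $R\ge2\norm{z_*}$.

\paragraph{Step 4: one call uncovers one site.}
This step is the random rotation argument of \cite{WS,CDHS}. Let $(U_1,\dots,U_n)$ be a uniformly random orthonormal system. Fix the random seed of the method, and assume without loss of generality that it makes exactly $N$ calls.

For $m<i\le n$, define $F_i,G_i$ by the formulas for $F,G$ with three changes:
\begin{itemize}
\item delete the bonds with $j\ge i$;
\item delete the links with $j>i$;
\item in each link with $j\le i<j+m$, replace $\hat\psi$ by $\psi(x_j,0,y_j,0)$.
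\end{itemize}
These functions depend only on $U_1,\dots,U_i$.

Call a point \emph{$i$-quiet} if each of its six vectors either has norm greater than $R$, or has all coordinates with $j\ge i$ at most $\delta/4$ in absolute value. Near an $i$-quiet point, $F=F_i$ and $G=G_i$. Indeed, if one of the vectors on which $F$ depends has norm greater than $R$, then $F$ and $F_i$ both equal $F^0$ minus the same linear term. Otherwise the three changes have no effect, by \eqref{eq:omega} and Lemma~\ref{lem:link}(b). The same argument applies to $G$.

Run the method with its $k$th call answered by $(F_{m+k},G_{m+k})$, and regard the output as query number $N+1$. The $k$th query then depends only on $U_1,\dots,U_{m+k-1}$. Conditionally on these vectors, each $U_j$ with $j\ge m+k$ is uniform on the unit sphere of a subspace of dimension at least $D-n$. By Chebyshev's inequality and a union bound, the probability that for some $k$ the $k$th query is not $(m+k)$-quiet is at most
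\[
6n(N+1)\,\frac{16R^2}{\delta^2(D-n)} .
\]
Choose $D$ so that this is at most $1/10$.

Outside this event, induction on $k$ shows that the run coincides with the run on $(F,G)$. The output is then $(m+N+1)$-quiet, so it satisfies the inequality in \eqref{eq:tail}. Averaging over the seed gives a fixed $U$ for which the inequality holds with probability at least $9/10$. By \eqref{eq:params}, this is \eqref{eq:lower} with $C_1=1600K$. Statements ii) and iii) are proved. \qed

\begin{remark}\label{rem:square}
For comparison with iii), here is a short derivation of the $\tilde O(\kappa^2)$ bound under \eqref{eq:nondeg}. We claim no novelty for it; see \cite{Su1,Su2}. Let
\[
M(z)=\max_\zeta\{S(\zeta)-L\norm{\zeta-z}^2\}-\min_\zeta\{S(\zeta)+L\norm{\zeta-z}^2\},
\]
with optimizers $z_+$ and $z_-$. Put $g=\nabla S(z)$ and $g_\pm=\nabla S(z_\pm)=\pm2L(z_\pm-z)$. Then $\norm g^2/(3L)\le M\le\norm g^2/L$, and $\nabla M=g_+-g_-$ is $4L$-Lipschitz. From $\norm{g_\pm-g}\le\norm{g_\pm}/2$ we get $\ip{g_\pm}{g}\ge\norm g^2/2$. So by \eqref{eq:inverse},
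\[
\norm{\nabla M}\ge\mu\norm{z_+-z_-}=\frac{\norm{g_++g_-}}{2\kappa}\ge\frac{\norm g}{2\kappa}.
\]
Gradient descent therefore halves $M$ in $O(\kappa^2)$ steps. Each step needs $\nabla M$ only to constant relative accuracy, which costs $O(\ln\kappa)$ gradients of $S$.
\end{remark}

\section{Conclusion}

Curvature created by a coupling can offset the nonconvexity of one player at only a logarithmic cost. When both players depend on it, the complexity grows by the factor $\sqrt{\rho/\mu}$. Nested fast gradient methods attain this bound up to logarithms, and neither randomization nor higher derivatives improve on it. For $\rho=L$, the problems $\min$, $\min\max$ and $\min\max\min$ of the form considered here have complexities $\kappa^{1/2}$, $\kappa$ and $\kappa^{3/2}$, up to logarithmic factors.

For the full class of uniformly nondegenerate functions, our result rules out the accelerated exponent $1$ but does not determine the optimal one, which lies between $3/2$ and $2$. We also do not know whether the factor $\ln^4\kappa$ in i) can be removed.

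\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fgm}}

Let $q=\kappa_0^{-1/2}$. The method starts from $x=u=t^0$ and repeats
\[
t=\frac{x+qu}{1+q},\qquad x_+=t-\frac v{L_0},\qquad u_+=(1-q)u+q\Bigl(t-\frac v{\mu_0}\Bigr),
\]
where $v$ is the approximate gradient at $t$. Put
\[
W=\Bigl(\varphi(x)-\varphi(\hat t)+\frac{\mu_0}2\norm{u-\hat t}^2\Bigr)^{1/2}.
\]
With the exact gradient, $W_+^2\le(1-q)W^2$ for any $x,u$. This is the usual potential inequality for the method; see \cite{BG}.

The function $\sqrt{\varphi-\varphi(\hat t)}$ is $\sqrt{L_0/2}$-Lipschitz. A gradient error of norm $E$ moves $x_+$ by $E/L_0$ and $u_+$ by $E/\sqrt{\mu_0L_0}$. It therefore changes $W_+$ by at most $E/\sqrt{L_0}$. The points $x,u,t$ all lie within $\sqrt{2/\mu_0}\,W$ of $\hat t$. Hence
\[
W_+\le\Bigl(1-\frac q2+\sqrt2\,\eta q\Bigr)W+\eta q\sqrt{\mu_0}\,R
\le\Bigl(1-\frac q4\Bigr)W+\eta q\sqrt{\mu_0}\,R .
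\]
Initially $W^2\le L_0\norm{t^0-\hat t}^2$. After $k$ steps,
\[
\norm{x-\hat t}\le\sqrt{2\kappa_0}\,e^{-qk/4}\norm{t^0-\hat t}+4\sqrt2\,\eta R,
\]
and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:link}}

We start from the bilinear link $ut-vs$ and cancel its derivatives in $s$ and $t$ on the plane $s=t=0$. The correction has three parts: a function of the differences $d=u-s$ and $e=v-t$, a term convex in $s$, and a term concave in $t$.

\emph{A function of one variable.} Choose a nonincreasing $C^\infty$ function $k:\R\to[0,1]$ with $k(\tau)+k(-\tau)=1$ and $k=0$ on $[T,\infty)$ for some $T>0$. By rescaling its argument, arrange that $\int_0^\infty k=1$. Define $g$ by
\[
g''=k,\qquad g'(0)=-1,\qquad g(0)=0 .
\]
Then $g'(\tau)=-\int_\tau^\infty k$. So $g$ equals a constant $g_+$ on $[T,\infty)$, and $g(\tau)=\tau^2/2+g_-$ on $(-\infty,-T]$ for some constant $g_-$.

For $a>0$ put $\alpha(s,a)=a^2g(s/a)$. With $\tau=s/a$,
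\begin{gather*}
\alpha_s=ag',\qquad \alpha_a=a(2g-\tau g'),\\
\alpha_{ss}=k,\qquad \alpha_{sa}=g'-\tau k,\qquad \alpha_{aa}=2g-2\tau g'+\tau^2k .
\end{gather*}
For $|\tau|\ge T$ we have $\alpha_{sa}=0$ and $\alpha_a/a=\alpha_{aa}=2g_\pm$. For $|\tau|\le T$, monotonicity of $k$ gives $|g'|\le2Tk$. Thus, everywhere,
\begin{equation}\label{eq:alpha}
0\le\alpha_{ss}\le1,\qquad |\alpha_{sa}|\le3T\alpha_{ss},\qquad |\alpha_a|/a+|\alpha_{aa}|\le C .
\end{equation}
Here and below $C$ denotes absolute constants. Also $\alpha(0,a)=0$ and $\alpha_s(0,a)=-a$.

\emph{Functions of the differences.} Let $\varsigma$ be the convolution of $\max\{1,\tau\}$ with an even smooth probability density supported in $[-1/2,1/2]$. Then $\varsigma(\tau)\ge\max\{1,\tau\}$ and $0\le\varsigma'\le1$. Moreover, $\varsigma=1$ for $\tau\le1/2$ and $\varsigma=\tau$ for $\tau\ge3/2$. With $r=\norm{(d,e)}$, define
\[
\Gamma(d,e)=4(e-d)\varsigma(r),\qquad a(d,e)=-e-\partial_d\Gamma(d,e).
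\]
We have
\[
-\partial_d\Gamma=4\varsigma-4\varsigma'\,\frac{(e-d)d}{r},\qquad
-\frac{3r}2\le\frac{(e-d)d}{r}\le\frac r2 .
\]
Hence $\varsigma\le a\le11\varsigma$. The functions $\Gamma$ and $a$ are smooth, and for $r\ge3/2$ they are positively homogeneous of degrees $2$ and $1$. Therefore
\begin{equation}\label{eq:a}
\norm{\nabla^2\Gamma}+\norm{\nabla a}+a\norm{\nabla^2a}\le C .
\end{equation}

\emph{The link.} With $d=u-s$ and $e=v-t$, set
\[
\psi(u,s,v,t)=ut-vs+4(u-v)+\Gamma(d,e)+\alpha\bigl(s,a(d,e)\bigr)-\alpha\bigl(t,a(e,d)\bigr).
\]

(a) Antisymmetry follows from $\Gamma(e,d)=-\Gamma(d,e)$. The Hessian is bounded by \eqref{eq:alpha}, \eqref{eq:a} and the chain rule.

(b) At $s=t=0$ we have $v=e$ and $\alpha_a(0,\cdot)=0$. So
\[
\partial_s\psi=-e-\partial_d\Gamma-a=0 ,
\]
and $\partial_t\psi=0$ by antisymmetry. Also $\psi(u,0,v,0)=4(u-v)\bigl(1-\varsigma(\norm{(u,v)})\bigr)$, which vanishes for $\norm{(u,v)}\le1/2$.

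(c) Fix $(v,t)$ and use the coordinates $(s,d)$. The terms $ut-vs+4(u-v)$ are affine. Of the remaining terms, only $\alpha(s,a(d,e))$ depends on $s$. By \eqref{eq:alpha} and \eqref{eq:a}, the second derivative of $\psi$ in a direction $(\dot s,\dot d)$ is at least
\[
\alpha_{ss}\dot s^2-2C\alpha_{ss}|\dot s|\,|\dot d|-C\dot d^2\ge-(C^2+C)\dot d^2 .
\]
Take $K\ge1$ larger than both $C^2+C$ and the bound on the Hessian.

(d) Put $\beta=1/(16T)$. At the stated points $e=d\ge2$, and $a(d,d)\le11\sqrt2\,d<s/T$. Near such a point,
\[
\psi=ut-vs+4(u-v)+\hat\Gamma(d,e),\qquad
\hat\Gamma=\Gamma+g_+\bigl(a(d,e)^2-a(e,d)^2\bigr).
\]
By homogeneity there is a constant $\gamma$ with $(\partial_d\hat\Gamma)(d,d)=\gamma d$ for all $d\ge2$. Differentiating in $u$ and in $s$ gives the two formulas. \qed

\subsection{Proof of Lemma \ref{lem:matrix}}

Suppose $H(x,y,p,w)=b=(b_1,b_2,b_3,b_4)$. The last two block rows give $p=Ax-b_3$ and $w=\tilde Ay+b_4$. Substituting into the first two rows, we obtain
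\begin{align*}
(I+P+A^TA)x+B^Ty&=b_1+A^Tb_3,\\
Bx-(I+Q+\tilde A^T\tilde A)y&=b_2+\tilde A^Tb_4 .
\end{align*}
Take the inner product of the first equation with $x$ and of the second with $y$, and subtract. The terms containing $B$ cancel. With $E=\norm{(x,y,Ax,\tilde Ay)}$, this gives
\[
\tfrac12E^2\le\ip{b_1}{x}+\ip{b_3}{Ax}-\ip{b_2}{y}-\ip{b_4}{\tilde Ay}\le E\norm b .
\]
Hence $E\le2\norm b$ and $\norm{(x,y,p,w)}\le E+\norm b\le3\norm b$.

Eliminating $w$ turns the $(y,p)$ block into $\operatorname{diag}(-J,-I)$, where $J=I+Q+\tilde A^T\tilde A\succeq I$. Eliminating $(y,p)$ next leaves $I+P+A^TA+B^TJ^{-1}B\succeq I$. \qed

\subsection{Proof of Lemma \ref{lem:switch}}

Let $\Delta=\varphi_1-\varphi_0$. Taylor's formula gives $|\Delta|\le M\norm\xi^2/2$ and $\norm{\nabla\Delta}\le M\norm\xi$. By \eqref{eq:omega}, $\lambda$ vanishes near $\{\xi=0\}$, and elsewhere $\norm{\nabla\lambda}\le\nu/\norm\xi$ and $\norm{\nabla^2\lambda}\le\nu/\norm\xi^2$. The matrix to be estimated equals
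\[
\nabla\lambda\,\nabla\Delta^T+\nabla\Delta\,\nabla\lambda^T+\Delta\,\nabla^2\lambda ,
\]
so its norm is at most $2M\nu+M\nu/2\le3M\nu$. \qed

\end{document}
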